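\documentclass[onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\E}{\mathbf{E}}
\allowdisplaybreaks[1]

\begin{document}
\title{Exact Tensorization Conditions for Single-Letter Formulas with One Auxiliary and One Reward Term}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when the single-letter formula
$\sup_U\,[I(U;Z)-\kappa I(U;X)-\sum_{j=1}^m\lambda_jI(U;Y_j)]$, with nonnegative weights and
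$U\leftrightarrow X\leftrightarrow(Y^m,Z)$, is additive over all independent finite-alphabet sources.
Outside the degenerate range $\kappa\ge1$, and for every $m$, this happens exactly when
$\omega:=1-\kappa-\sum_j\lambda_j\ge0$ and $\kappa\omega\ge\sum_{i<j}\lambda_i\lambda_j$.
Every additive formula of this form has a proof by Shannon-type inequalities, substitution and case
splitting, which are rules of Li's automated prover. The necessity of the condition rests on a
completeness theorem for the mutual informations between two families, each consisting of a random
variable and any number of functions of it, taken one at a time. When the penalties may also involve
tuples of the $Y_j$, we reduce additivity to one explicit unconditional information inequality.
Conversely, every linear inequality among the terms $I(V_S;W_T)$ is equivalent to the additivity of
such a formula. This gives an additive formula with five penalized outputs whose additivity cannot be
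derived by the above rules, and which we prove using a non-Shannon-type inequality.
\end{abstract}

\section{Introduction}

A converse proof in network information theory usually has to show that a single-letter formula
\emph{tensorizes}, i.e., that its value on a product of independent sources is the sum of its values
on the factors. The standard method, due to Gallager \cite{gallager}, is to identify the auxiliary of
each factor as a tuple of the variables already present, and to finish with Shannon-type inequalities.
Li \cite{li} turned this method into a calculus of existential information inequalities (EIIs) and
automated it. When the search for a proof fails, however, one does not know whether the formula is
non-additive or the method is too weak. No algorithm decides all EIIs, since even unconditional
information inequalities are undecidable \cite{chen}. One can still ask, for the formulas that arise
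in coding problems, which ones tensorize and whether the calculus finds them.

In this paper, we study these questions for formulas with one auxiliary, one reward term, and any
number of penalty terms. The basic case, which we call \emph{separate penalties}, is
\begin{equation}
\sup_{U\leftrightarrow X\leftrightarrow(Y^m,Z)}\Big[I(U;Z)-\kappa I(U;X)-\sum_{j=1}^m\lambda_jI(U;Y_j)\Big],
\qquad \kappa,\lambda_1,\ldots,\lambda_m\ge0.\label{eq:sep}
\end{equation}
A description $U$ of $X$ is rewarded for its information about $Z$, and is charged for its rate and
for its leakage about each $Y_j$. The formula is the information bottleneck \cite{tishby} with $m$
privacy constraints. It is also a support function in the entropy characterization problem of
Csisz\'ar and K\"orner \cite[Ch.~15]{ck} with $m+1$ channels. It vanishes identically if $\kappa\ge1$,
so let $\kappa<1$. We prove (Theorem~\ref{thm:sep}) that \eqref{eq:sep} tensorizes over all
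finite-alphabet sources if and only if
\begin{equation}
\omega:=1-\kappa-\sum_{j}\lambda_j\ge0\qquad\text{and}\qquad\kappa\,\omega\ge\sum_{i<j}\lambda_i\lambda_j.
\label{eq:main}
\end{equation}
When \eqref{eq:main} holds, tensorization can be derived from the elementary rules and the union rule
of \cite{li}, so these rules are complete for \eqref{eq:sep}. The proof identifies one auxiliary
\emph{at random}. This cannot be avoided: if two of the $\lambda_j$ are positive, no fixed
identification works. When \eqref{eq:main} fails, there is a source whose value is zero, while two
copies of it have a positive value.

To show that \eqref{eq:main} is necessary, we have to rule out any gain from non-Shannon-type
inequalities. Let $V_1,\ldots,V_m$ be functions of $V$, and let $W_1,\ldots,W_m$ be functions of $W$.
We prove (Theorem~\ref{thm:complete}) that every valid linear inequality among the quantities
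$I(V_i;W_j)$, $I(V_i;W)$, $I(V;W_j)$ and $I(V;W)$ is of Shannon type, for every $m$.

We also treat \emph{joint penalties}, where any tuple $Y_A$, $A\subseteq[m]$, may be charged with a
nonnegative weight. Random identification is still complete in this setting, in the sense that it
reduces tensorization exactly to a sign condition and one unconditional information inequality
(Theorem~\ref{thm:reduce}). Shannon-type inequalities, on the other hand, no longer suffice. Every
linear inequality among the mutual informations $I(V_S;W_T)$ between subtuples of two random sequences
is equivalent to the tensorization of some formula with joint penalties (Theorem~\ref{thm:universal}).
In particular, there is a formula with $m=5$ that tensorizes, although the elementary and union rules
cannot prove it (Corollary~\ref{cor:nonshannon}).

The sections are arranged in the following way. Section~\ref{sec:eii} states tensorization as an EII
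and recalls the rules of \cite{li}. Section~\ref{sec:random} introduces random identification.
Section~\ref{sec:bip} proves the completeness theorem for mutual informations between two families.
Sections~\ref{sec:sep} and~\ref{sec:joint} treat separate and joint penalties.
Section~\ref{sec:examples} gives examples, including formulas that tensorize locally at all
full-support maximizers but not globally. Section~\ref{sec:open} records what is left open.

\subsection{Related Works}

For $m=0$, the tensorization of \eqref{eq:sep} is classical \cite{ww,ak}. For $m=1$ and
$\kappa+\lambda_1\le1$, it follows from the two-channel method of K\"orner and Marton \cite{km,ck}.
The role of tensorization in converse proofs is discussed in \cite{nair,bg}, and failures for
particular rate regions were found in \cite{nxy,ny}. Existential single-letter descriptions have
recently been obtained even for the general broadcast channel \cite{bc}. They do not tell us whether a
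prescribed formula is additive.

The closest earlier work is that of Cross, Li and Smith \cite{cls}, continued in \cite{levin}. For two
outputs, they classified the \emph{uniformly additive} formulas, namely those for which one fixed
identification of a standard form proves additivity. Uniform additivity is a sufficient condition,
described by a finite union of cones. Our conditions characterize additivity itself, for any number of
outputs, within the class of formulas with one reward term. The randomly chosen output in our
identification may be viewed as an auxiliary receiver in the sense of Gohari and Nair \cite{gn}.

The information inequality that we obtain is an entropic analogue of the Harris correlation inequality
\cite{harris}. The quadratic inequality in \eqref{eq:main} has the same form as the strong FKG
inequality of Gladkov \cite{gladkov}, which concerns the probabilities of increasing events.

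Non-Shannon-type inequalities were discovered by Zhang and Yeung \cite{zy}. The one used here is proved
by their copy technique, in the form used in \cite{mmrv}. Perturbing a distribution by atoms of small
mass is a familiar way to refute information inequalities (see, e.g., \cite{kr}), and operations that
remove a component from an almost entropic vector appear in \cite{mc}. The cone in
Theorem~\ref{thm:complete} is the cone over the no-signaling polytope with binary outcomes, whose
vertices are known to be half-integral \cite{bp,jm}. Our contribution there is to realize all of these
vertices as limits of mutual informations.

\subsection*{Notations}

All random variables have finite alphabets, with no bound on their sizes, except for the real variables
in Proposition~\ref{prop:fkg}. Logarithms are binary unless stated otherwise. We put
$[m]:=\{1,\ldots,m\}$, $Y^m:=(Y_1,\ldots,Y_m)$, $Y_A:=(Y_j)_{j\in A}$ and $x^+:=\max\{x,0\}$. The
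variable $Y_\emptyset$ is constant. A \emph{polymatroid} is a set function $h$ with $h(\emptyset)=0$
that satisfies all Shannon-type inequalities. We use the symbols $H$ and $I$ for polymatroids as well.

\section{Tensorization as an Existential Information Inequality\label{sec:eii}}

Let $\cL$ be the poset consisting of the subsets of $[m]$ and one further element $\top$ above all of
them. A \emph{source} is a tuple $\sS=(X,Y^m,Z)$, and we put $Y_\top:=(X,Y^m)$. An auxiliary $U$ is
\emph{admissible} if $U\leftrightarrow X\leftrightarrow(Y^m,Z)$. In that case $I(U;Y_\top)=I(U;X)$.

\begin{defn}
A \emph{weight vector} is a vector $w=(w_A)_{A\in\cL}$ with $w_A\ge0$ for $A\ne\emptyset$ and
$w_\emptyset:=1-\sum_{A\ne\emptyset}w_A$. It defines
\[
\phi_{\sS}(U):=I(U;Z)-\sum_{A\in\cL}w_AI(U;Y_A),\qquad F_w(\sS):=\sup_{U\text{ admissible}}\phi_{\sS}(U).
\]
For independent sources $\sS,\sS'$, the source $\sS\times\sS'$ has the components $(X,X')$,
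$(Y_j,Y_j')$ and $(Z,Z')$. We say that $F_w$ \emph{tensorizes} if
$F_w(\sS\times\sS')=F_w(\sS)+F_w(\sS')$ for all $\sS,\sS'$.
\end{defn}

The entry $w_\emptyset$ may be negative, and it does not affect $\phi_\sS$. Formula \eqref{eq:sep} is
the case $w_\top=\kappa$, $w_{\{j\}}=\lambda_j$, $w_\emptyset=\omega$, with all other weights zero.

The inequality $F_w(\sS\times\sS')\ge F_w(\sS)+F_w(\sS')$ always holds, by taking a product of
auxiliaries. The opposite inequality follows from the \emph{tensorization EII}
\begin{align}
\forall\,\sS,\sS',U:\;\Big(&I(\sS;\sS')=I(U;Y^m,Z,Y'^m,Z'|X,X')=0\;\to\nonumber\\
&\exists\,U_1,U_2:\;I(U_1;Y^m,Z|X)=I(U_2;Y'^m,Z'|X')=0\nonumber\\
&\qquad\qquad\wedge\;\phi_{\sS\times\sS'}(U)\le\phi_{\sS}(U_1)+\phi_{\sS'}(U_2)\Big).\label{eq:eii}
\end{align}
If $w_\top\ge1$, then $F_w=0$ by data processing, and \eqref{eq:eii} holds with constant $U_1,U_2$.

We recall the part of \cite{li} that we need. An EII asserts that, whenever some random variables
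satisfy a list of linear entropy inequalities (the hypothesis), there exist auxiliaries satisfying a
second list (the conclusion). A \emph{substitution} replaces each auxiliary by a possibly empty tuple of
the given variables. The \emph{elementary rules} \cite[Sec.~VI]{li} are the axiom $I(X;Y|Z)\ge0$,
substitution of tuples for variables or for auxiliaries, conic combination, transitivity, and adding the
hypothesis to the conclusion. It is proved there that they derive exactly those EIIs for which one
substitution works for all polymatroids satisfying the hypothesis. The \emph{union rule}
\cite[Sec.~IX]{li} allows a proof to split into the cases $c(h)\ge0$ and $c(h)\le0$, for a linear form
$c$. We call an EII \emph{derivable} if it follows from the elementary rules and the union rule.

\begin{prop}[Derivable EIIs]\label{prop:derivable}
An EII is derivable if and only if every polymatroid satisfying its hypothesis satisfies its conclusion
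under some substitution, which may depend on the polymatroid.
\end{prop}
\begin{IEEEproof}
The axiom has the stated property. Every rule preserves it, because forming tuples turns a polymatroid
into a polymatroid, and a composition of substitutions is a substitution.

Conversely, assume the property. Let $c_1,\ldots,c_r$ be the linear forms obtained by applying all
substitutions to all inequalities of the conclusion. Fix a choice of signs, and let $\mathcal K$ be the
cone of polymatroids that satisfy the hypothesis and $\pm c_i\ge0$ for each $i$. Take a substitution
that works at a point $h$ of the relative interior of $\mathcal K$. A form that has constant weak sign
on $\mathcal K$ and is nonnegative at $h$ is nonnegative on $\mathcal K$. Hence the substitution works
on all of $\mathcal K$, and the elementary rules prove the EII under these $r$ extra hypotheses. The
union rule removes them one at a time.
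\end{IEEEproof}

\section{Random Identification\label{sec:random}}

For a probability vector $w$ and a square matrix $g$ on the same index set, define
\[
C_w(g):=\sum_Aw_A\,g(A,A)-\sum_{A,B}w_Aw_B\,g(A,B).
\]
If $g(A,B)=a(A)b(B)$, this is the covariance of $a$ and $b$ under $w$. The following theorem eliminates
the existential quantifier from \eqref{eq:eii}.

\begin{thm}\label{thm:reduce}
For a weight vector with $w_\top<1$, these four statements are equivalent:
\begin{enumerate}
\item $F_w$ tensorizes.
\item For every source, $F_w(\sS)=0$ implies $F_w(\sS\times\sS)=0$, where the factors are independent
copies.
\item $w_\emptyset\ge0$, and all jointly distributed $(X,Y^m,X',Y'^m)$ satisfy
\begin{equation}
\sum_{A\in\cL}w_AI(Y_A;Y'_A)\ge\sum_{A,B\in\cL}w_Aw_BI(Y_A;Y'_B).\label{eq:assoc}
\end{equation}
\item Whenever the hypothesis of \eqref{eq:eii} holds, its conclusion holds with $U_1=(U,Z')$ and
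$U_2=(U,Y_T)$ for some $T\in\cL$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
Clearly 4) implies 1), and 1) implies 2).

\emph{3) implies 4).} Assume the hypothesis of \eqref{eq:eii}. We have
\[
I(U,\sS';Y^m,Z|X)\le I(\sS;\sS')+I(U;Y^m,Z,Y'^m,Z'|X,X')=0,
\]
and likewise with the sources exchanged. So $(U,Z')$ is admissible for $\sS$, and each $(U,Y_T)$ is
admissible for $\sS'$.

Put $g(A,B):=I(Y_A;Y'_B|U)$, and let the index $z$ refer to $Z$ or $Z'$ in the same way. For tuples $V$
from $\sS$ and $V'$ from $\sS'$, independence and the chain rule give
\[
I(U;V,V')=I(U;V)+I(U;V')+I(V;V'|U),\qquad I(U,V';V)=I(U;V)+I(V;V'|U).
\]
Therefore
\begin{align}
\phi_{\sS\times\sS'}(U)&=\phi_\sS(U)+\phi_{\sS'}(U)+g(z,z)-\sum_Aw_Ag(A,A),\label{eq:two}\\
\phi_\sS(U,Z')&=\phi_\sS(U)+g(z,z)-\sum_Aw_Ag(A,z),\nonumber\\
\phi_{\sS'}(U,Y_T)&=\phi_{\sS'}(U)+g(T,z)-\sum_Bw_Bg(T,B).\nonumber
\end{align}
Now draw $T$ according to the weights themselves. The terms $g(\cdot,z)$ cancel, leaving
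\begin{equation}
\phi_\sS(U,Z')+\sum_Tw_T\,\phi_{\sS'}(U,Y_T)-\phi_{\sS\times\sS'}(U)=C_w(g).\label{eq:gap}
\end{equation}
By \eqref{eq:assoc}, applied given each value of $U$, the right side is nonnegative. Some $T$ is at
least as good as the average.

\emph{2) implies 3).} Call a channel from $X$ to $(Y^m,Z)$ \emph{flat} if $\phi(U)=0$ for every input
law and every admissible $U$. For two independent uses of a channel with joint input law $q$, put
\[
\Delta(q):=I(Z;Z')-\sum_Aw_AI(Y_A;Y'_A).
\]
We claim that a flat channel with $\Delta(q)>0$ for some $q$ contradicts 2). Let $\sS$ be the source
with uniform input, so $F_w(\sS)=0$. Let $p$ be the uniform law on pairs of inputs. For small
$\theta>0$, the vector $q_\theta:=(p-\theta q)/(1-\theta)$ is a law. Hence $\sS\times\sS$ has an
admissible binary $U$ under which the inputs have conditional laws $q$ and $q_\theta$, with
probabilities $\theta$ and $1-\theta$. By data processing, each mutual information in
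$\Delta(q_\theta)$ is at most $D(q_\theta\Vert p)=O(\theta^2)$. By \eqref{eq:two} and flatness,
\[
\phi_{\sS\times\sS}(U)=\theta\Delta(q)+(1-\theta)\Delta(q_\theta)=\theta\Delta(q)+O(\theta^2),
\]
which is positive for small $\theta$. This proves the claim. It remains to find such a channel when 3)
fails.

Suppose $w_\emptyset<0$. Put $\Lambda:=\sum_{\emptyset\ne A\subseteq[m]}w_A$ and
$s:=(1-w_\top)/\Lambda\in(0,1)$. Let $X$ be a bit and $Z=X$. Let all $Y_j$ equal the output of one
erasure channel that reveals $X$ with probability $s$. Then $\phi(U)=(1-w_\top-\Lambda s)I(U;X)=0$, so
the channel is flat. If $X=X'$ is a fair bit, then $\Delta=1-w_\top-\Lambda s^2>0$.

Suppose instead that $w_\emptyset\ge0$ and that a law $q$ violates \eqref{eq:assoc}. Enlarge the
alphabets so that the primed and unprimed ones agree. Take the whole tuple $Y_\top$ as the channel
input, and its coordinates $Y_j$ as outputs. Put $Z:=(T,Y_T)$, where $T\sim w$ is independent channel
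noise. Then $I(U;Z)=\sum_Aw_AI(U;Y_A)$, so the channel is flat. Also
$I(Z;Z')=\sum_{A,B}w_Aw_BI(Y_A;Y'_B)$, so $\Delta(q)>0$.
\end{IEEEproof}

\section{Bipartite Information Inequalities\label{sec:bip}}

Every term of \eqref{eq:assoc} is a mutual information between an unprimed and a primed tuple. We call
linear inequalities of this kind \emph{bipartite}.

\subsection{Information Matrices}

Let $\cP,\cQ$ be finite posets, each with a least element $\emptyset$ and a different greatest element
$\top$. A \emph{$\cP$-family} is a collection $(V_A)_{A\in\cP}$ in which $V_\emptyset$ is constant and
$V_A$ is a function of $V_{A'}$ whenever $A\le A'$. A $\cP$-family and a jointly distributed
$\cQ$-family $(W_B)$ have the \emph{information matrix} $g(A,B):=I(V_A;W_B)$. It satisfies
$g(\emptyset,\cdot)=g(\cdot,\emptyset)=0$, and it has \emph{increasing differences}:
\begin{equation}
g(A',B')-g(A',B)-g(A,B')+g(A,B)\ge0\qquad\text{for }A\le A',\ B\le B'.\label{eq:incr}
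\end{equation}
Indeed, the left side is $I(V_{A'};W_{B'}|V_A,W_B)$.

Let $\cG(\cP,\cQ)$ be the polyhedral cone of all matrices with these two properties. Let
$\cG^*(\cP,\cQ)\subseteq\cG(\cP,\cQ)$ be the closure of the set of information matrices. This closure
is a convex cone: independent products add information matrices, and erasing one whole family with
probability $1-s$ multiplies the matrix by $s$.

For $g\in\cG(\cP,\cQ)$ and $t:=g(\top,\top)$, condition \eqref{eq:incr} gives
\begin{equation}
\big(g(A,\top)+g(\top,B)-t\big)^+\le g(A,B)\le\min\{g(A,\top),\,g(\top,B)\}.\label{eq:frechet}
\end{equation}

The cone $\cG$ measures exactly what the rules can prove. The proof of the next proposition is in
Appendix~\ref{app:rules}.

\begin{prop}[Power of the rules]\label{prop:rules}
Let $w_\top<1$ and $w_\emptyset\ge0$. The EII \eqref{eq:eii} is derivable if and only if $C_w(g)\ge0$
for all $g\in\cG(\cL,\cL)$.
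\end{prop}

\begin{prop}[Pair decomposition]\label{prop:pair}
Let $w$ be a probability vector on $\cP$, let $g\in\cG(\cP,\cP)$, and put $t:=g(\top,\top)$ and
\[
d(A,B):=g(A,A)+g(B,B)-g(A,B)-g(B,A).
\]
Then $|d(A,B)|\le t$ for all $A,B$, and $d(A,B)\ge0$ for comparable $A,B$. With sums over unordered
pairs,
\begin{equation}
C_w(g)=\sum_{\{A,B\}}w_Aw_B\,d(A,B)\ge t\Big(w_\emptyset w_\top-\sum_{\{A,B\}\text{ incomparable}}w_Aw_B\Big).
\label{eq:pair}
\end{equation}
\end{prop}
\begin{IEEEproof}
By \eqref{eq:frechet}, $g(A,A)\ge g(A,B)+g(B,A)-t$ and $g(A,B)\ge g(A,A)+g(B,B)-t$. Since $g\ge0$,
these give $|d|\le t$. The claim for comparable pairs is \eqref{eq:incr}. The equality in
\eqref{eq:pair} follows by expanding, and the inequality uses $d(\emptyset,\top)=t$.
\end{IEEEproof}

\subsection{Completeness for Separate Variables}

Let $\cM_m$ be the poset with $m$ pairwise incomparable elements $1,\ldots,m$ between $\emptyset$ and
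$\top$. An $\cM_m$-family is a random variable together with $m$ functions of it.

\begin{thm}\label{thm:complete}
For every $m\ge1$, we have $\cG^*(\cM_m,\cM_m)=\cG(\cM_m,\cM_m)$.
\end{thm}

We will first produce the extreme matrices as small perturbations of a constant matrix. The following
operation then removes the constant.

\begin{prop}[Subtracting a constant]\label{prop:subtract}
If $g$ is an information matrix and $R\ge0$, then the matrix with entries $(g(A,B)-R)^+$ belongs to
$\cG^*(\cP,\cQ)$.
\end{prop}
\begin{IEEEproof}
Draw $M=2^{\lceil nR\rceil}$ independent blocks, each consisting of $n$ i.i.d.\ copies of the family
$V$. Let $\tilde V_A$ be the list of the $V_A$-components of all the blocks. Let $J$ be independent and
uniform on $[M]$. Pass block $J$ through the memoryless channel from $V_\top$ to $W_\top$, and call the
resulting family $\tilde W$. Since $I(\tilde V_A,J;\tilde W_B)=ng(A,B)$, we have
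\[
I(\tilde V_A;\tilde W_B)=ng(A,B)-I(J;\tilde W_B|\tilde V_A).
\]
The last term is at most $\min\{\lceil nR\rceil,ng(A,B)\}$.

For a lower bound, fix $0<R'<\min\{R,g(A,B)\}$, and condition on all but $\lceil nR'\rceil$ bits of
$J$. The remaining candidates in $\tilde V_A$ form an i.i.d.\ random codebook for the channel from
$V_A$ to $W_B$, at a rate below its mutual information. The random coding theorem and Fano's inequality
give $I(J;\tilde W_B|\tilde V_A)\ge nR'-o(n)$. Hence
$n^{-1}I(\tilde V_A;\tilde W_B)\to(g(A,B)-R)^+$ for all $A,B$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:complete}]
Describe a matrix by $t=g(\top,\top)$, $a_i=g(i,\top)$, $b_j=g(\top,j)$ and $g_{ij}=g(i,j)$.

\emph{Step 1.} We show that, for every $\mathcal E\subseteq[m]^2$, the cone $\cG^*$ contains the matrix
\begin{equation}
t=2,\qquad a_i=b_j=1,\qquad g_{ij}=\mathbf 1\{(i,j)\in\mathcal E\}.\label{eq:box}
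\end{equation}
Let $(V_0,W_0)$ be uniform on $\mathcal E\cup([m]\times\{0\})\cup(\{0\}\times[m])$. Then
$K:=I(V_0;W_0)>0$, because $(0,0)$ is missing from the support. Define two families as follows.
\begin{itemize}
\item With probability $1-\delta$, put $V_\top=V_1=\cdots=V_m=V_0$ and $W_\top=W_1=\cdots=W_m=W_0$.
\item With probability $\delta$, put $V_\top=W_\top=*$ (a new symbol), $V_i=i$ and $W_j=j$ for all $i,j$.
\end{itemize}
Each $V_i$ is a function of $V_\top$, and each $W_j$ is a function of $W_\top$.

Put $\eta:=\delta\log(1/\delta)$. Mixing a fixed law with a point mass of weight $\delta$ changes its
entropy by $O(\delta)$ if the point is in its support, and by $\eta+O(\delta)$ otherwise. The added
point is in the old support for $V_i$, for $W_j$, and for $(V_i,W_j)$ with $(i,j)\in\mathcal E$. It is
new for $(V_i,W_j)$ with $(i,j)\notin\mathcal E$, and for every tuple containing $V_\top$ or $W_\top$.
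Hence, up to $O(\delta)$,
\[
t=K+\eta,\qquad a_i=b_j=K,\qquad g_{ij}=K-\eta\,\mathbf 1\{(i,j)\notin\mathcal E\}.
\]
Apply Proposition~\ref{prop:subtract} with $R=K-\eta$, divide by $\eta$, and let $\delta\to0$. The
limit is \eqref{eq:box}.

\emph{Step 2.} Let $g\in\cG$ be nonzero, and scale it so that $t=1$. Then $a_i,b_j\in[0,1]$. For fixed
$a,b$, the only constraints are the intervals \eqref{eq:frechet} for the individual entries $g_{ij}$.
By convexity, we may assume that each entry is an endpoint. Thus, for some $\mathcal E$,
\begin{equation}
g_{ij}=\begin{cases}\min\{a_i,b_j\}&\text{if }(i,j)\in\mathcal E,\\
a_i-\min\{a_i,1-b_j\}&\text{otherwise.}\end{cases}\label{eq:endpoint}
\end{equation}
For $s\in(0,1/2)$, let $\rho_s(x)$ be $0$ if $x<s$, be $1$ if $x>1-s$, and be $1/2$ otherwise. This map
is nondecreasing, so it commutes with minima. It satisfies $\rho_s(1-x)=1-\rho_s(x)$, and its mean for
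uniform $s$ is $x$. Hence $g$ is the mean of the matrices \eqref{eq:endpoint} built from $\rho_s(a_i)$
and $\rho_s(b_j)$.

We may therefore assume $a_i,b_j\in\{0,1/2,1\}$. Take families approximating one half of
\eqref{eq:box}. Replace $V_i$ by a constant if $a_i=0$, and by $V_\top$ if $a_i=1$. Treat the $W_j$ in
the same way. The resulting information matrices converge to $g$.
\end{IEEEproof}

\begin{rem}
For $m\ge3$ and $\mathcal E=\{(i,j):i\ne j\}$, families approximating \eqref{eq:box} have
$I(V_1;W_2)\to1$, while $I(V_1;W_2|V_3)$, $I(V_1;W_2|W_3)$ and $I(V_3;W_3)$ tend to zero. They violate
the Ingleton inequality \cite{ingleton}, so this matrix cannot be reached with linear random variables.
\end{rem}

\section{Separate Penalties\label{sec:sep}}

\begin{thm}\label{thm:sep}
Let $0\le\kappa<1$ and $\lambda_1,\ldots,\lambda_m\ge0$. These three statements about the formula
\eqref{eq:sep} are equivalent:
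\begin{enumerate}
\item It tensorizes.
\item Its tensorization EII follows from the elementary rules and the union rule.
\item $\omega:=1-\kappa-\sum_j\lambda_j\ge0$ and $\kappa\omega\ge\sum_{i<j}\lambda_i\lambda_j$.
\end{enumerate}
If they fail, then some source has $F_w(\sS)=0<F_w(\sS\times\sS)$.
\end{thm}
\begin{IEEEproof}
Statement 3) implies 2) by \eqref{eq:pair} and Proposition~\ref{prop:rules}. Statement 2) implies 1)
because the rules are sound.

Assume 1). By Theorem~\ref{thm:reduce}, $\omega\ge0$ and \eqref{eq:assoc} holds. There is nothing more
to prove if $m\le1$. Otherwise, apply \eqref{eq:assoc} to two $\cM_m$-families, with $X=V_\top$,
$Y_j=V_j$, $X'=W_\top$ and $Y_j'=W_j$. It follows that $C_w\ge0$ on $\cG^*(\cM_m,\cM_m)$. This cone
contains \eqref{eq:box} with $\mathcal E=\{(i,j):i\ne j\}$. For that matrix,
\[
d(\emptyset,\top)=2,\qquad d(\emptyset,i)=d(i,\top)=0,\qquad d(i,j)=-2\quad(i\ne j).
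\]
Hence $0\le C_w(g)=2\big(\kappa\omega-\sum_{i<j}\lambda_i\lambda_j\big)$, which gives 3). The last
claim is part of Theorem~\ref{thm:reduce}.
\end{IEEEproof}

The union rule cannot be dropped from statement 2), even if all true information inequalities are
available. The proof is in Appendix~\ref{app:fixed}.

\begin{prop}[No fixed identification]\label{prop:fixed}
Consider \eqref{eq:sep} with $\kappa<1$ and at least two positive $\lambda_j$. No single substitution
satisfies the conclusion of \eqref{eq:eii} for all distributions satisfying its hypothesis.
\end{prop}

\section{Joint Penalties\label{sec:joint}}

\subsection{Positively Dependent Weights}

When $w$ is a probability vector, the penalty is the expected leakage about a random set of outputs.
The usual resampling proof of the Harris inequality gives a large class of additive formulas.

\begin{prop}\label{prop:fkg}
Let $w$ be the law of $\psi(\xi_1,\ldots,\xi_r)$, where the $\xi_i$ are independent real random
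variables and $\psi$ is a measurable nondecreasing map into $\cL$. Then \eqref{eq:eii} is derivable,
and $F_w$ tensorizes.
\end{prop}
\begin{IEEEproof}
We may assume $w_\top<1$. Let $\xi'$ be an independent copy of $\xi$, and put
$A_i:=\psi(\xi'_1,\ldots,\xi'_i,\xi_{i+1},\ldots,\xi_r)$. For $g\in\cG(\cL,\cL)$,
\[
C_w(g)=\sum_{i=1}^r\E\big[g(A_0,A_{i-1})-g(A_0,A_i)\big].
\]
Given all variables except $\xi_i,\xi_i'$, we have $A_0=a(\xi_i)$, $A_{i-1}=b(\xi_i)$ and
$A_i=b(\xi'_i)$ for nondecreasing maps $a,b$. By symmetry between $\xi_i$ and $\xi_i'$, the $i$-th term
equals
\[
\tfrac12\E\big[g(a(\xi_i),b(\xi_i))+g(a(\xi'_i),b(\xi'_i))-g(a(\xi_i),b(\xi'_i))-g(a(\xi'_i),b(\xi_i))\big].
\]
This is nonnegative by \eqref{eq:incr}. Now apply Proposition~\ref{prop:rules}.
\end{IEEEproof}

This covers every product measure on $2^{[m]}$. It also covers every strictly positive probability
vector on $2^{[m]}$ with $w_{A\cup B}w_{A\cap B}\ge w_Aw_B$, since such a vector is a nondecreasing
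image of independent variables \cite{kahn}, \cite[Prop.~3.1]{gladkov}.

\subsection{Every Bipartite Inequality is a Tensorization Statement}

\begin{thm}\label{thm:universal}
Let $p,q\ge1$, and consider an inequality
\begin{equation}
\sum_{\emptyset\ne S\subseteq[p]}\ \sum_{\emptyset\ne T\subseteq[q]}\sigma(S,T)\,I(V_S;W_T)\ge0\label{eq:sigma}
\end{equation}
with real coefficients, not all zero. There is an explicit weight vector $w$ with $m=p+q$ and
$w_\top=0$, rational if $\sigma$ is rational, such that:
\begin{enumerate}
\item $F_w$ tensorizes if and only if \eqref{eq:sigma} holds for all $(V^p,W^q)$.
\item The EII \eqref{eq:eii} is derivable if and only if \eqref{eq:sigma} holds for all matrices in
$\cG(2^{[p]},2^{[q]})$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
Extend $\sigma$ to $S=\emptyset$ and $T=\emptyset$ so that all row and column sums vanish. Write
$\sigma\cdot k:=\sum_{S,T}\sigma(S,T)k(S,T)$. Let $\pi$ be the law on $2^{[p]}$ that mixes, with
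weights $1/3$, the point mass at $\emptyset$, the point mass at $[p]$, and the uniform law. Define
$\pi'$ on $2^{[q]}$ in the same way, and let $c>0$ be the smallest mass of $\pi$ and $\pi'$. Identify
the subsets of $[m]$ with the pairs $(S,T)$, and put
\[
w^0:=\pi\times\pi',\qquad w:=w^0+\epsilon\sigma,\qquad\epsilon:=\frac{c^2}{162\,\Vert\sigma\Vert_1}.
\]
Then $w$ is a probability vector with marginals $\pi$ and $\pi'$.

Given $k\in\cG(2^{[p]},2^{[q]})$, define $g(S,T;S',T'):=k(S,T')$, treating $\top$ like $[m]$. Then
$g\in\cG(\cL,\cL)$ and $C_w(g)=\epsilon\,\sigma\cdot k$. If $k$ comes from $(V^p,W^q)$, then $g$ comes
from the sequences $Y^m=(V^p,\text{constants})$ and $Y'^m=(\text{constants},W^q)$, with $X,X'$
constant. By Theorem~\ref{thm:reduce} and Proposition~\ref{prop:rules}, this proves both ``only if''
claims.

For the converses, let $g\in\cG(\cL,\cL)$, and put
\[
k_1(S,T):=g(S,\emptyset;\emptyset,T),\qquad k_2(S,T):=g(\emptyset,T;S,\emptyset).
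\]
Both matrices lie in $\cG(2^{[p]},2^{[q]})$, and both come from random sequences if $g$ does. It
therefore suffices to prove
\begin{equation}
C_w(g)\ge\epsilon\,\sigma\cdot(k_1+k_2).\label{eq:goal}
\end{equation}

Let $e_S$ be the operator that sets the argument $S$ to $\emptyset$, and define $e_T,e_{S'},e_{T'}$
likewise. By \eqref{eq:incr}, the functions
\[
u:=(1-e_S)(1-e_{S'})g,\qquad v:=(1-e_T)(1-e_{T'})g
\]
are nonnegative. Let $\tau$ be the larger of their maxima.

We first bound $C_{w^0}(g)$ from below. For fixed $T,T'$, the matrix $u(\cdot,T;\cdot,T')$ lies in
$\cG(2^{[p]},2^{[p]})$, and its top entry is its largest. It has the same value of $C_\pi$ as
$g(\cdot,T;\cdot,T')$, because $C_\pi$ vanishes on functions of one argument. For $\pi$, the
parenthesis in \eqref{eq:pair} is at least $1/9-1/18$. Hence
\[
C_\pi\big(g(\cdot,T;\cdot,T')\big)\ge\tfrac1{18}\max_{S,S'}u(S,T;S',T'),
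\]
and the same holds for $\pi'$ and $v$. Let $S\sim\pi$ and $T,T'\sim\pi'$ be independent. Resampling one
block of coordinates at a time gives
\[
C_{w^0}(g)=\E\,C_{\pi'}\big(g(S,\cdot\,;S,\cdot)\big)+\E\,C_\pi\big(g(\cdot,T;\cdot,T')\big)\ge\frac{c^2}{18}\max u.
\]
The other order gives the same bound with $v$. Thus $C_{w^0}(g)\ge c^2\tau/18$.

Next we bound the effect of the perturbation. Put
\[
\tilde g:=(e_S+e_{S'}-e_Se_{S'})(e_T+e_{T'}-e_Te_{T'})g.
\]
Since $e_Se_Tg=e_{S'}e_{T'}g=0$, we have $\tilde g=k_1(S,T')+k_2(S',T)$. Moreover,
$g-\tilde g=u+(e_S+e_{S'}-e_Se_{S'})v$, so $\Vert g-\tilde g\Vert_\infty\le3\tau$. The linear functional
$L:=C_w-C_{w^0}$ has $\ell^1$-norm at most $3\epsilon\Vert\sigma\Vert_1$, and
$L(\tilde g)=\epsilon\,\sigma\cdot(k_1+k_2)$. Therefore
\[
C_w(g)\ge\Big(\frac{c^2}{18}-9\epsilon\Vert\sigma\Vert_1\Big)\tau+\epsilon\,\sigma\cdot(k_1+k_2),
\]
which is \eqref{eq:goal}.
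\end{IEEEproof}

\subsection{A Formula that Needs a Non-Shannon-Type Inequality}

Theorem~\ref{thm:complete} does not extend to arbitrary subtuples.

\begin{prop}\label{prop:nonshannon}
All random variables $V_1,V_2,W_1,W_2,W_3$ satisfy
\begin{align}
I(V_1;W_3)\le{}&I(V_1;W_3|W_1)+I(V_1;W_3|W_2)+I(V_1;W_1|V_2)+I(V_2;W_2)\nonumber\\
&+I(V_2;W_2|V_1,W_1)+I(V_2;W_1|V_1,W_2).\label{eq:ns}
\end{align}
By the chain rule, this inequality has the form \eqref{eq:sigma}. It fails for a matrix in
$\cG(2^{[2]},2^{[3]})$.
\end{prop}
\begin{IEEEproof}
No term contains both $V_2$ and $W_3$. We may therefore resample $W_3$ given $(V_1,W_1,W_2)$, and
assume $I(V_2;W_3|V_1,W_1,W_2)=0$. Then
\[
I(V_1,V_2;W_3|W_1)=I(V_1;W_3|W_1)+I(V_2;W_3|V_1,W_1)\le I(V_1;W_3|W_1)+I(V_2;W_2|V_1,W_1),
\]
and the same holds with $W_1$ and $W_2$ exchanged. We obtain \eqref{eq:ns} by inserting these two
bounds into
\begin{align*}
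I(V_1;W_3)&\le I(V_2;W_3)+I(V_1;W_3|V_2)\\
&\le I(V_2;W_2)+I(V_1,V_2;W_3|W_2)+I(V_1;W_1|V_2)+I(V_1,V_2;W_3|W_1).
\end{align*}
For the last claim, consider the matrix
\[
\begin{array}{c|ccccccc}
S\backslash T&1&2&3&12&13&23&123\\\hline
1&1&1&1&2&1&1&2\\
2&1&0&1&1&1&1&1\\
12&1&1&1&2&1&2&3
\end{array}
\]
Rows $1$ and $2$ are nondecreasing in $T$, and so is row $12$ minus either of them. Hence the matrix
lies in $\cG$. On it, the left side of \eqref{eq:ns} is $1$, and every term on the right is $0$.
\end{IEEEproof}

\begin{cor}\label{cor:nonshannon}
There is a rational weight vector with $m=5$ and $w_\top=0$ for which $F_w$ tensorizes, but
\eqref{eq:eii} does not follow from the elementary rules and the union rule.
\end{cor}
\begin{IEEEproof}
Apply Theorem~\ref{thm:universal} to \eqref{eq:ns}.
\end{IEEEproof}

\section{Examples\label{sec:examples}}

\subsection{Equal Penalties}

For $\beta>0$, consider
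\begin{equation}
\sup_{U\leftrightarrow X\leftrightarrow(Y^m,Z)}\Big[\beta I(U;Z)-I(U;X)-\sum_{j=1}^mI(U;Y_j)\Big].\label{eq:equal}
\end{equation}
By Theorem~\ref{thm:sep}, this formula tensorizes exactly when $\beta\le1$ or $\beta\ge1+m(m+1)/2$. For
$m=1,2,3,4$, the upper thresholds are $2,4,7,11$. For these values of $\beta$, no stochastic encoding of
an i.i.d.\ block does better per letter than letter-by-letter encoding. For every other $\beta$, blocks
of length two do better on some source.

\subsection{Local and Global Tensorization}

One may try to test tensorization by checking only whether products of local maximizers remain local
maximizers, as suggested by Nair \cite{nairtalk}. For a channel and a function $\gamma$ on its input
alphabet, put
\[
f(p_X):=\kappa H(X)+\sum_j\lambda_jH(Y_j)-H(Z)+\E\,\gamma(X).
\]
Given two such functionals $f,f'$, let $f_\times$ be the functional of the product channel with
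$\gamma(x)+\gamma'(x')$, defined on all joint input laws. The next proposition is proved in
Appendix~\ref{app:local}.

\begin{prop}\label{prop:local}
Let $\Lambda:=\sum_j\lambda_j$, and suppose that $\kappa,\omega>0$ and $\kappa\omega>\Lambda^2/4$. If
$p,p'$ are local maximizers of $f,f'$ with full support, then $p\times p'$ is a local maximizer of
$f_\times$. If also $\kappa\omega<\sum_{i<j}\lambda_i\lambda_j$, then there is a choice of $f=f'$ for
which the uniform law $p$ is a global maximizer of $f$, while $p\times p$ is not a global maximizer of
$f_\times$.
\end{prop}

For \eqref{eq:equal} with $m=3$, both conditions hold when $25/4<\beta<7$. These formulas pass the local
test at every pair of full-support maximizers of every pair of channels, and yet do not tensorize.

\subsection{Several Reward Terms}

Replace $I(U;Z)$ in \eqref{eq:sep} by $\sum_k\beta_kI(U;Z_k)$, where $\beta$ is a probability vector.
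Choose $U_1=(U,Z'_J)$ with $J\sim\beta$. The computation leading to \eqref{eq:gap} now gives the average
gap $C_w(g)-C_\beta(g)$, where the second term uses the entries $I(Z_k;Z'_l|U)$. Apply
Proposition~\ref{prop:pair} with the whole source as the top variable, using $d\le t$ for the second
term. It follows that the formula tensorizes whenever
\[
\omega\ge0\qquad\text{and}\qquad\kappa\omega\ge\sum_{i<j}\lambda_i\lambda_j+\sum_{k<l}\beta_k\beta_l.
\]
With several reward terms, this condition is only sufficient.

\section{Open Questions\label{sec:open}}

Our necessity proofs use the freedom to choose the channel to $Z$. They do not cover several reward
terms, or penalties on tuples that contain $Z$. For joint penalties with rational weights,
Theorems~\ref{thm:reduce} and~\ref{thm:universal} show that tensorization is algorithmically equivalent
to the validity of bipartite information inequalities. We do not know whether that problem is decidable.

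\appendix

\subsection{Proof of Proposition~\ref{prop:rules}\label{app:rules}}

Suppose $C_w\ge0$ on $\cG(\cL,\cL)$. The admissibility argument and the identity \eqref{eq:gap} hold
for every polymatroid satisfying the hypothesis of \eqref{eq:eii}. The matrix $I(Y_A;Y'_B|U)$ of such a
polymatroid lies in $\cG(\cL,\cL)$. Hence one of the substitutions $U_1=(U,Z')$, $U_2=(U,Y_T)$ works,
and Proposition~\ref{prop:derivable} applies.

Conversely, suppose $g\in\cG(\cL,\cL)$ and $C_w(g)<0$. Put $t:=g(\top,\top)$. For
$E\subseteq\{X,Y_1,\ldots,Y_m\}$, let $\bar E\in\cL$ be $\top$ if $X\in E$, and the set of indices in
$E$ otherwise. Use the same notation for a set $E'$ of primed variables. For large $K$, define
\[
h(E\cup E'):=K\sqrt{|E|}+K\sqrt{|E'|},\qquad h(E\cup E'\cup\{U\}):=h(E\cup E')+t-g(\bar E,\bar E').
\]
We check that $h$ is a polymatroid. The elemental inequalities without $U$ hold by concavity. Those
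with $U$ as an argument hold because $I(U;E\cup E')=g(\bar E,\bar E')$ is nondecreasing and at most
$h(U)=t$. Now consider those with $U$ in the conditioning. The mutual information between a primed and
an unprimed variable is nonnegative by \eqref{eq:incr}. The remaining mutual informations and the
conditional entropies are positive for large $K$, since the square root is strictly concave and
strictly increasing.

For $T,T'\in\cL$, extend $h$ by $Z:=(Y_T,N)$ and $Z':=(Y'_{T'},N')$. Here $N,N'$ are new elements of
rank one, independent of each other and of everything else, and they are then dropped from the ground
set. Average these polymatroids with weights $w_Tw_{T'}$. The average satisfies the hypothesis of
\eqref{eq:eii}, because the two sides are independent and $I(U;X,X')=t=H(U)$. It also satisfies
$\phi_{\sS\times\sS'}(U)=-C_w(g)>0$.

Consider any substitution. If $U_1$ contains $Z$, then $I(U_1;Y^m,Z|X)\ge H(Z|X)\ge1$, so the
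conclusion fails. If it does not, then $I(U_1;Z)=\sum_Aw_AI(U_1;Y_A)$ in the averaged polymatroid, so
$\phi_\sS(U_1)=0$. The same holds for $U_2$ and $Z'$. Thus no substitution satisfies the conclusion,
and \eqref{eq:eii} is not derivable by Proposition~\ref{prop:derivable}.

\subsection{Proof of Proposition~\ref{prop:fixed}\label{app:fixed}}

Suppose that one substitution always works. Then the formula tensorizes, so $\kappa,\omega>0$ by
Theorem~\ref{thm:sep}.

Let $X,X'$ be independent fair bits, and let $U=X\oplus X'$. Let the outputs be independent erasures of
their inputs. The unprimed outputs reveal $X$ with probabilities $a=(a_1,\ldots,a_m,a_z)$, and the
primed outputs reveal $X'$ with probabilities $b$. Append a private fair bit to each output. The Markov
constraints then exclude the unprimed outputs from $U_1$ and the primed outputs from $U_2$.

Consequently, $U_1$ reveals $X$ with some probability $s(b)$, and otherwise says nothing about it.
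Either $s\equiv1$, or $s(b)=1-\prod_{j\in\mathcal J}(1-b_j)$ for a fixed
$\mathcal J\subseteq[m]\cup\{z\}$. Define $s'(a)$ for $U_2$ in the same way. With
$\ell(a):=\kappa+\sum_j\lambda_ja_j-a_z$, the conclusion of \eqref{eq:eii} reads
\begin{equation}
\kappa+\sum_j\lambda_ja_jb_j-a_zb_z\ge s(b)\ell(a)+s'(a)\ell(b)\qquad\text{for all }a,b\in[0,1]^{m+1}.\label{eq:erasure}
\end{equation}

For $i\in[m]$, take $b_j=\mathbf 1\{j=i\}$ and $b_z=\kappa+\lambda_i$, so that $\ell(b)=0$. If
$s(b)=1$, then the choice $a_1=\cdots=a_m=1$, $a_z=0$ gives $\sum_{j\ne i}\lambda_j\le0$, which is
false. As $i$ was arbitrary, $s\not\equiv1$ and $\mathcal J\subseteq\{z\}$. If $\mathcal J=\emptyset$,
then the choice $a_1=\cdots=a_m=0$, $a_z=1$ gives $\lambda_i\le0$ for every $i$, which is also false.
Hence $s(b)=b_z$, and by symmetry $s'(a)=a_z$. Finally, the choice $a=(1,\ldots,1,0)$,
$b=(0,\ldots,0,1)$ turns \eqref{eq:erasure} into $\kappa\ge\kappa+\sum_j\lambda_j$, a contradiction.

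\subsection{Proof of Proposition~\ref{prop:local}\label{app:local}}

Let $q$ be a joint input law, and let $g(A,B):=I(Y_A;Y'_B)$ under $q$. The expansion that gave
\eqref{eq:gap} also gives
\[
f_\times(q)=\E\,f(q_{X|Z'})+\sum_Tw_T\,\E\,f'(q_{X'|Y_T})-C_w(g).
\]
Since $p,p'$ have full support, all these conditional laws are close to $p$ or $p'$ when $q$ is close
to $p\times p'$. The first two terms then add up to at most $f(p)+f'(p')$. It remains to show that
$C_w(g)\ge0$ near $p\times p'$.

Write $q=q_Xq_{X'}(1+\xi)$, and use the inner product of $L^2(q_X\times q_{X'})$. Let $P_i$ be the
operator $\psi\mapsto\E[\E[\psi(X)|Y_i]\,|X]$ on $L^2(q_X)$, and define $P'_j$ similarly. These operators
are self-adjoint, with spectrum in $[0,1]$. The likelihood ratio of $(Y_i,Y'_j)$ is
$1+\E[\xi|Y_i,Y_j']$, with the expectation taken under independent inputs. Expanding
$(1+x)\ln(1+x)$ gives, in nats,
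\[
g(i,j)=\tfrac12\langle\xi,(P_i\otimes P'_j)\xi\rangle+O(\Vert\xi\Vert_\infty\Vert\xi\Vert_2^2),\qquad
t=\tfrac12\Vert\xi\Vert_2^2+O(\Vert\xi\Vert_\infty\Vert\xi\Vert_2^2).
\]
Let $\mathbf I$ be the identity operator, and put $R_i:=P_i-\mathbf I/2$. In the positive semidefinite
order,
\begin{align*}
(P_i-P_j)\otimes(P'_i-P'_j)&\succeq-\tfrac12\big[(P_i-P_j)^2\otimes\mathbf I+\mathbf I\otimes(P'_i-P'_j)^2\big],\\
\sum_{i<j}\lambda_i\lambda_j(P_i-P_j)^2&=\Lambda\sum_i\lambda_iR_i^2-\Big(\sum_i\lambda_iR_i\Big)^2\preceq\frac{\Lambda^2}{4}\,\mathbf I,
\end{align*}
and the second line also holds for the primed operators. By Proposition~\ref{prop:pair},
\[
C_w(g)\ge\kappa\omega t+\sum_{i<j}\lambda_i\lambda_jd(i,j)
\ge\Big(\tfrac12\big(\kappa\omega-\tfrac14\Lambda^2\big)-O(\Vert\xi\Vert_\infty)\Big)\Vert\xi\Vert_2^2,
\]
which is nonnegative near $p\times p'$.

For the second claim, the proofs of Theorems~\ref{thm:reduce} and~\ref{thm:sep} give a flat channel and
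a law $q$ with $\Delta(q)>0$. Flatness means that $f$ is affine, so we can choose $\gamma$ with
$f\equiv0$. The uniform law $p$ is then a global maximizer, whereas
$f_\times(q)=\Delta(q)>0=f_\times(p\times p)$.

\begin{thebibliography}{99}
\bibitem{gallager} R. G. Gallager, ``Capacity and coding for degraded broadcast channels,''
\emph{Probl. Peredachi Inf.}, vol.~10, no.~3, 1974.
\bibitem{li} C. T. Li, ``An automated theorem proving framework for information-theoretic results,''
\emph{IEEE Trans. Inf. Theory}, vol.~69, 2023.
\bibitem{chen} R. Chen, ``Undecidability of bag query containment and unconditional linear information
inequalities,'' arXiv:2612.24918, 2026.
\bibitem{tishby} N. Tishby, F. C. Pereira, and W. Bialek, ``The information bottleneck method,''
arXiv:physics/0004057, 2000.
\bibitem{ck} I. Csisz\'ar and J. K\"orner, \emph{Information Theory: Coding Theorems for Discrete
Memoryless Systems}, 2nd ed. Cambridge University Press, 2011.
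\bibitem{ww} H. S. Witsenhausen and A. D. Wyner, ``A conditional entropy bound for a pair of discrete
random variables,'' \emph{IEEE Trans. Inf. Theory}, vol.~21, 1975.
\bibitem{ak} R. Ahlswede and J. K\"orner, ``Source coding with side information and a converse for
degraded broadcast channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~21, 1975.
\bibitem{km} J. K\"orner and K. Marton, ``Images of a set via two channels and their role in multi-user
communication,'' \emph{IEEE Trans. Inf. Theory}, vol.~23, 1977.
\bibitem{nair} C. Nair, ``Upper concave envelopes and auxiliary random variables,''
\emph{Int. J. Adv. Eng. Sci. Appl. Math.}, vol.~5, 2013.
\bibitem{bg} S. Beigi and A. Gohari, ``On the duality of additivity and tensorization,''
arXiv:1502.00827, 2015.
\bibitem{nxy} C. Nair, L. Xia, and M. Yazdanpanah, ``Sub-optimality of Han--Kobayashi achievable region
for interference channels,'' in \emph{Proc. IEEE ISIT}, 2015.
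\bibitem{ny} C. Nair and M. Yazdanpanah, ``Sub-optimality of superposition coding region for three
receiver broadcast channel with two degraded message sets,'' in \emph{Proc. IEEE ISIT}, 2017.
\bibitem{bc} ``A single-letter characterization of the broadcast channel capacity region,''
arXiv:2612.20853, 2026.
\bibitem{cls} A. Cross, K. Li, and G. Smith, ``Uniform additivity in classical and quantum
information,'' \emph{Phys. Rev. Lett.}, vol.~118, 2017; arXiv:1601.05434.
\bibitem{levin} J. Levin, A. Shlosberg, V. Siddhu, and G. Smith, ``Uniform additivity of tripartite
optimized correlation measures,'' arXiv:2412.18586.
\bibitem{gn} A. Gohari and C. Nair, ``Outer bounds for multiuser settings: The auxiliary receiver
approach,'' \emph{IEEE Trans. Inf. Theory}, vol.~68, 2022.
\bibitem{harris} T. E. Harris, ``A lower bound for the critical probability in a certain percolation
process,'' \emph{Proc. Cambridge Philos. Soc.}, vol.~56, 1960.
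\bibitem{gladkov} N. Gladkov, ``A strong FKG inequality for multiple events,'' arXiv:2305.02653, 2023.
\bibitem{zy} Z. Zhang and R. W. Yeung, ``On characterization of entropy function via information
inequalities,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, 1998.
\bibitem{mmrv} K. Makarychev, Y. Makarychev, A. Romashchenko, and N. Vereshchagin, ``A new class of
non-Shannon-type inequalities for entropies,'' \emph{Commun. Inf. Syst.}, vol.~2, 2002.
\bibitem{kr} T. Kaced and A. Romashchenko, ``Conditional information inequalities for entropic and
almost entropic points,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, 2013.
\bibitem{mc} F. Mat\'u\v{s} and L. Csirmaz, ``Entropy region and convolution,''
\emph{IEEE Trans. Inf. Theory}, vol.~62, 2016.
\bibitem{bp} J. Barrett and S. Pironio, ``Popescu--Rohrlich correlations as a unit of nonlocality,''
\emph{Phys. Rev. Lett.}, vol.~95, 2005.
\bibitem{jm} N. S. Jones and Ll. Masanes, ``Interconversion of nonlocal correlations,''
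\emph{Phys. Rev. A}, vol.~72, 2005.
\bibitem{ingleton} A. W. Ingleton, ``Representation of matroids,'' in \emph{Combinatorial Mathematics
and its Applications}. Academic Press, 1971.
\bibitem{kahn} J. Kahn, ``A note on positive association,'' arXiv:2210.08653, 2022.
\bibitem{nairtalk} C. Nair, ``Sub-additive functionals, information theory, and non-convex
optimization,'' talk at the Workshop on Probability and Information Theory, Hong Kong, 2019.
\end{thebibliography}

\end{document}
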